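# ON THE ITERATIVE CORRECTION OF MONOTONE EQUATIONS IN NON-EUCLIDEAN NORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least Euclidean correction of an unsolvable monotone equation can be found by the proximal point method with a fixed parameter. We ask whether the corresponding method works for other norms. In dimension $n\ge4$, for norms whose square is smooth with positive definite Hessian outside the origin, it works for all maximal monotone mappings if and only if the norm comes from a scalar product. For every other such norm it diverges even on a Lipschitz mapping with a unique root. For $n\ge4$ it also misses the optimal correction in every $\ell_p$ norm with $1<p<\infty$, $p\ne2$. On the other hand, one discount factor repairs the method for all norms in all dimensions: the norm of the $k$-th correction then exceeds that of any given admissible correction by at most $O(1/k)$.

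**Keywords:** Monotone mappings, improper problems, optimal correction, proximal point method, characterization of Euclidean spaces, expansive motions.

## 1. INTRODUCTION

A contradictory model of optimization or equilibrium is usually repaired by the smallest change of data that makes it solvable. The norm measuring this change is a part of the model [1]. Popov [2] extended this approach to equations with monotone mappings and obtained the optimal correction from a regularized equation with a vanishing parameter. In this paper we study whether the passage to the limit in the parameter can be replaced by iterations with a fixed one.

Let $E=\mathbb R^n$, with scalar product $\langle\cdot,\cdot\rangle$ and Euclidean norm $|\cdot|$. Let $T:E\to2^E$ be maximal monotone. The equation

$$Tz\ni0 \tag{1}$$

may have no roots. A vector $\lambda$ is an *admissible correction* if $Tz\ni\lambda$ is solvable. The set $W$ of these vectors has a convex closure. (For this and other standard facts on monotone mappings see [3, Ch. 12].)

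Corrections are evaluated by a *criterion*, that is, a finite convex function $Q$ with $Q(\lambda)/|\lambda|\to\infty$ as $|\lambda|\to\infty$. Put $S=\partial Q$. The main example is $Q=\frac12\|\cdot\|^2$ for a norm $\|\cdot\|$. An *optimal correction* $\lambda_*$ solves

$$\min\{Q(\lambda):\lambda\in cl\,W\}. \tag{2}$$

The more general parameterizations of [2] reduce to this one: in the notation and under conditions (a), (b) of that paper, take $T=(f+N_R)^{-1}$.

The method of [2] solves the system

$$\lambda\in Tz,\qquad z\in-hS\lambda \tag{3}$$

for $h=1/\alpha\to\infty$. Moving its centre to the last point found gives the process

$$z_k=z_{k-1}-h_ks_k,\qquad s_k\in S\lambda_k,\qquad\lambda_k\in Tz_k,\qquad k=1,2,\dots \tag{4}$$

with steps $h_k>0$. Each step is solvable, since $T^{-1}+h_kS$ is maximal monotone and coercive.

For $Q=\frac12|\cdot|^2$ and $h_k\equiv h$ this is the proximal point method. In that case $z_k$ converges to a root when one exists [4], and $\lambda_k\to\lambda_*$ always [5, 6]. Results of this type underlie the analysis of multiplier methods on infeasible problems; see [7] for a recent account. For other criteria, (4) is Luque's nonlinear proximal point method [8], also called the anisotropic method [9]. For norms it iterates the metric resolvent [10]. The convergence results known to us for these versions impose further restrictions on $S$ or $T$, or concern only cluster points of $z_k$.

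Our main result is Theorem 6. Let $n\ge4$, and let $Q=\frac12\|\cdot\|^2$ be smooth with positive definite Hessian outside the origin. Then *process (4) with a constant step finds the optimal correction for every $T$ if and only if the norm comes from a scalar product*. The same condition is necessary and sufficient for $\lambda_k\to0$ on all solvable equations. The counterexamples persist for the steps $h_k=k^j$, $j>0$, whereas geometrically growing steps restore $\lambda_k\to\lambda_*$ (Theorem 4).

The parameter can nevertheless be kept fixed. The process

$$z_k=\frac{k-1}{k+1}\,z_{k-1}-hs_k,\qquad s_k\in S\lambda_k,\qquad\lambda_k\in Tz_k, \tag{5}$$

whose first step is (3), gives a minimizing sequence for (2) for every criterion and every $T$ (Theorem 5). For norms it obeys an estimate with an absolute constant (Theorem 7). The discount is Halpern's anchoring [11]. Estimates of this order are known in Hilbert space [12, 13], and for iterations of nonexpansive mappings [14]. Our proof uses neither a Hilbert norm nor nonexpansiveness of the step.

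The counterexamples rest on reading $z_k$ as a velocity attached to the point $\lambda_k$. Monotonicity then says that no distance decreases, so the motion is *expansive* in the sense of [15]. We need an expansive motion that preserves arc length on a closed curve. It comes from an infinitesimal analogue of Reshetnyak's majorization theorem [16], which we prove directly.

We do not decide the behaviour of (4) with constant steps for $n\le3$ or for arbitrary non-smooth norms.

## 2. MAIN RESULTS

"Smooth" means $C^\infty$. The letters $c,C$ denote positive constants whose values may change. We use the following conditions.

(a) The criterion $Q$ is differentiable, strictly convex, and minimal at the origin.

(b) $\sum h_k=\infty$, and $h_k\le C(1+h_1+\dots+h_{k-1})^\kappa$ for some $0\le\kappa<1$.

Under (a), process (4) is uniquely determined by $z_0$. We say that it *fails on $T$* if, for some $z_0$,

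$$|z_k|\to\infty,\qquad \{\lambda_k\}\text{ has no limit},\qquad\inf_kQ(\lambda_k)>Q(\lambda_*).$$

The constructions take place in a four-dimensional subspace $V\subset E$. When working in $V$ we write $Q$ for the restriction of the criterion and $S$ for its gradient. The latter is the orthogonal projection of the full gradient onto $V$.

Let $p(\theta)$ be a smooth curve in $V$ near which $Q$ is smooth, and let $a(\theta)>0$ be a smooth *weight*. Let $\zeta$ be a primitive of $-aSp$, and put

$$M(\theta,\varphi)=\langle p(\theta)-p(\varphi),\zeta(\theta)-\zeta(\varphi)\rangle+\big(Q(p(\theta))-Q(p(\varphi))\big)\int_\varphi^\theta a .$$

For periodic pairs we take $\zeta(0)=0$. Let $e\in V$ be a unit vector and $e^\perp$ its orthogonal complement in $V$. A $2\pi$-periodic pair $(p,a)$ is a *loop with axis $e$* if two conditions hold.

(c) $Q(p)\equiv q$, $\langle p,e\rangle\equiv g$ and $\zeta(2\pi)=be$ for some numbers $q,g,b$.

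(d) The projections $S_\perp p(\theta)$ of the vectors $Sp(\theta)$ onto $e^\perp$ are non-zero and span $e^\perp$.

We call $q$, $g$ and $b$ the *level*, the *height* and the *drift*. For a loop the second term of $M$ vanishes, and $M$ is periodic in each variable. The loop is *expansive* if

$$M(\theta,\varphi)\ge c\,\delta^4,\qquad\delta=dist(\theta-\varphi,2\pi\mathbb Z).$$

**Lemma 1.** If $(\tilde p,\tilde a)\to(p,a)$ in $C^4$ on a segment, then uniformly on it

$$\tilde M=M+o(1)(\theta-\varphi)^4 .$$

In particular, all loops near an expansive one are expansive with a common constant. If a pair depends smoothly on a parameter $\gamma$, then

$$M_\gamma=M_0+\gamma\dot M+O(\gamma^2)(\theta-\varphi)^4,$$

where the dot denotes the derivative in $\gamma$ at zero.

**Proof.** The function $u\mapsto M(\theta+u,\theta-u)$ is even. It equals

$$4u^2\big(\langle p',\zeta'\rangle+a\langle Sp,p'\rangle\big)+O(u^3)=O(u^3).$$

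Hence its derivatives of order at most three vanish at $u=0$. The same is true for $\tilde M-M$ and for $M_\gamma-M_0-\gamma\dot M$. Their $C^4$ norms are $o(1)$ and $O(\gamma^2)$ respectively, so Taylor's formula gives the result. ∎

**Lemma 2.** Let $(p,a)$ be a loop of level $q$. Let periodic curves $\tilde p_\gamma$, periodic weights $\tilde a_\gamma$ and numbers $q_\gamma$ depend smoothly on $\gamma$ and equal $p,a,q$ at $\gamma=0$. Suppose each $\langle\tilde p_\gamma,e\rangle$ is constant. Then for small $\gamma$ there is a smooth family of loops of level $q_\gamma$ with axis $e$, of the form

$$p_\gamma=\tilde p_\gamma+\psi_\gamma S_\perp p,\qquad a_\gamma=\tilde a_\gamma+\langle\xi_\gamma,S_\perp p\rangle ,$$

where

$$|\psi_\gamma(\theta)|\le C|Q(\tilde p_\gamma(\theta))-q_\gamma|,\qquad|\xi_\gamma|\le C\Big|\int_0^{2\pi}\tilde a_\gamma S_\perp p_\gamma\Big| .$$

**Proof.** Since $\langle Sp,S_\perp p\rangle>0$, the implicit function theorem gives $\psi_\gamma$. The remaining requirement in (c) is $\int_0^{2\pi}a_\gamma S_\perp p_\gamma=0$. This is a linear system for $\xi_\gamma\in e^\perp$. At $\gamma=0$ its matrix is a Gram matrix, which is invertible by (d). Condition (d) and the positivity of the weight survive small perturbations. ∎

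**Theorem 1.** Let (a), (b) hold, and let an expansive loop with positive drift exist. Then process (4) fails on some single-valued monotone 1-Lipschitz mapping $T:E\to E$. If the height of the loop is negative, then $0\notin cl\,W$. If it is positive, $T$ can be chosen to be the identity near the origin, which is then its only root.

**Proof.** We run along the loop more and more slowly, while the level decreases and the height increases. Steps 1–3 take place in $V$.

*Step 1. A continuous trajectory.* Lemmas 1 and 2 give, for small $\sigma\ge0$, a smooth family of uniformly expansive loops $p(\theta,\sigma)$ with level $q+\sigma$, height $g-\sigma$ and positive drift. Normalize each weight to have mean one, and take its primitive as the new parameter. Then $a\equiv1$ and

$$-Sp(\theta,\sigma)=b(\sigma)e+\partial_\theta X(\theta,\sigma),$$

where $X$ is smooth and periodic in $\theta$, and $b(\sigma)\ge c$.

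Put $\beta=(1-\kappa)/10$ and $\nu=4\beta$. For $t\ge t_0$ define

$$\theta(t)=t^\nu/\nu,\qquad r(t)=t^{1-\nu},\qquad\sigma(t)=t^{-\beta},\qquad\lambda(t)=p(\theta(t),\sigma(t)).$$

The number $t_0$ will be large. Constants do not depend on it, and $o(1)$ refers to $t_0\to\infty$. Let $z'(t)=-S\lambda(t)$. Since $r\theta'=1$, we have

$$z(t)=r(t)X(\theta(t),\sigma(t))+Y(t),\qquad Y'(t)=b(\sigma(t))e+O(t^{-\nu}). \tag{6}$$

Choose $Y(t_0)=b(0)t_0e$. Then $z(t)=b(0)te+O(t^{1-\beta})$.

We shall repeatedly use the elementary inequality

$$\int_s^t\tau^{\omega-1}d\tau\le\omega^{-1}t^{\omega-1}(t-s),\qquad0<\omega\le1 . \tag{7}$$

*Step 2. Monotonicity with a margin.* For $t_0\le s<t$ put $d=\sigma(s)-\sigma(t)$ and

$$\Sigma=d\,(t-s)\ge\beta t^{-1-\beta}(t-s)^2 .$$

We claim that for large $t_0$

$$\Phi:=\langle\lambda(t)-\lambda(s),z(t)-z(s)\rangle\ge c\,\Sigma . \tag{8}$$

First let $\theta(t)-\theta(s)\le\pi$. Regard $\lambda$ as a curve with parameter $\theta\in[\theta(s),\theta(s)+\pi]$ and weight $r/r(s)$. The functions $\sigma$ and $r$ are multiples of powers of $\theta$. Hence this pair differs from $(p(\cdot,0),1)$ by $o(1)$ in $C^4$. By Lemma 1 and periodicity, its function $M$ is non-negative for large $t_0$. The value of this function at $(\theta(t),\theta(s))$ is $(\Phi-\Sigma)/r(s)$, which proves (8).

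Now let $\theta(t)-\theta(s)>\pi$. Write $r=r(t)$ and $\delta=dist(\theta(t)-\theta(s),2\pi\mathbb Z)$. By (7), $t-s\ge cr$. Decompose $\lambda(t)-\lambda(s)=P+P_1$, where

$$P=p(\theta(t),\sigma(t))-p(\theta(s),\sigma(t)).$$

Then $P\perp e$, $|P|\le C\delta$, $|P_1|\le Cd$ and $\langle P_1,e\rangle=d$.

The derivative of $\tau\mapsto r(\tau)X(\theta(s),\sigma(\tau))$ is $O(\tau^{-\nu})$. Therefore (6) and (7) give

$$z(t)-z(s)=r\big[X(\theta(t),\sigma(t))-X(\theta(s),\sigma(t))\big]+Be+R,$$

with $B\ge c(t-s)$ and $|R|\le Cr(t-s)/t$. Multiplying the two decompositions and using expansiveness, we get

$$\Phi\ge cr\delta^4+c\Sigma-C\delta(|R|+rd)-Cd|R| .$$

Young's inequality with exponents $4$ and $4/3$ now yields

$$\Phi\ge c\Sigma-Cr\Big(\frac{t-s}{t}\Big)^{4/3}-Crd^{4/3}-Ct^{-\nu}\Sigma .$$

Since $t-s\ge cr$, the ratios of the three subtracted terms to $\Sigma$ are at most $Ct^{\beta-\nu/3}$, $Cd^{1/3}$ and $Ct^{-\nu}$. All are $o(1)$, and (8) follows.

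*Step 3. Discretization.* Put

$$t_k=t_0+h_1+\dots+h_k,\qquad\lambda_k=\lambda(t_k),\qquad z_k=z(t_0)-\sum_{i=1}^kh_iS\lambda_i .$$

We have $|\lambda'(\tau)|\le C\tau^{\nu-1}$ and, by (b), $h_k\le Ct_{k-1}^\kappa$. So the errors $\varepsilon_k=z_k-z(t_k)$ satisfy

$$|\varepsilon_k-\varepsilon_{k-1}|\le C\int_{t_{k-1}}^{t_k}\tau^{\kappa+\nu-1}d\tau .$$

For $s=t_j<t=t_k$, inequality (7) gives

$$|\lambda_k-\lambda_j|\le Ct^{\nu-1}(t-s),\qquad|\varepsilon_k-\varepsilon_j|\le Ct^{\kappa+\nu-1}(t-s).$$

Because $\kappa+2\nu-2=-1-2\beta$, the product of these bounds and the square of the first are both $o(1)\Sigma$. Thus, for large $t_0$, (8) implies

$$\langle\lambda_k-\lambda_j,z_k-z_j\rangle\ge|\lambda_k-\lambda_j|^2\qquad(j,k\ge0). \tag{9}$$

Moreover $z_k=b(0)t_ke+O(t_k^{1-\beta})$, whence

$$ct_k\le|z_k|\le Ct_k,\qquad\langle\lambda_k,z_k\rangle=g\,b(0)t_k+O(t_k^{1-\beta}). \tag{10}$$

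*Step 4. The mapping.* Redefine $z_k$ using the full gradient of $Q$ in $E$. Its projection onto $V$ does not change, so (9) and (10) remain true. By (9) the pairs $(\lambda_k,z_k-\lambda_k)$ form a monotone set. Extend it to the graph of a maximal monotone mapping $U$ and put $T=(I+U)^{-1}$. By Minty's theorem $T$ is single-valued, defined everywhere, monotone and 1-Lipschitz. Since $Tz_k=\lambda_k$, our sequences are those of (4).

The numbers $\theta(t_k)$ tend to infinity with increments tending to zero. Hence every point of the curve $p(\cdot,0)$ is a cluster point of $\{\lambda_k\}$. The convex set $cl\,W$ contains the midpoint of two distinct points of this curve. Strict convexity gives $Q(\lambda_*)<q$, while $Q(\lambda_k)>q$. So the process fails.

Let $g<0$ and $\mu=T\bar z$. Divide $\langle\lambda_k-\mu,z_k-\bar z\rangle\ge0$ by $t_k$ and use (10). In the limit $|\mu|\ge|g|b(0)/C$, so $0\notin cl\,W$.

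Let $g>0$. By (10), for large $t_0$ we have $\langle\lambda_k-\lambda,z_k-\lambda_k\rangle\ge0$ for all $k$ and all $\lambda$ in a small ball around the origin. The pairs $(\lambda,0)$ can therefore be added to the monotone set before it is extended. Then $T$ is the identity on this ball. Its set of roots is convex, so it equals $\{0\}$. ∎

**Remark.** The same proof gives counterexamples for the explicit adjustment process $z_k=z_{k-1}-h_kS(Tz_{k-1})$: replace $S\lambda_i$ by $S\lambda_{i-1}$ in Step 3.

We obtain expansive loops by bending plane curves. Let $\Pi\subset V$ be a two-dimensional affine plane, $q>\min_\Pi Q$, and $\Gamma=\Pi\cap\{Q=q\}$. Assume that $Q$ is smooth near $\Gamma$ and strongly convex on a convex neighbourhood of $\Gamma$ in $V$. The subscript $\Pi$ will mark the component of a vector parallel to $\Pi$.

Let $p$ be a regular parameterization traversing $\Gamma$ once, and put $a=|p'|/|S_\Pi p|$. Then $\zeta_\Pi'=Jp'$, where $J$ is a rotation of the plane through a right angle. Consequently $M\equiv0$ and $\zeta(2\pi)\perp\Pi$. If this pair satisfies (c), (d) for some $e\perp\Pi$, we call it a *plane loop*.

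**Theorem 2.** Every plane loop is a limit in $C^4$ of expansive loops with the same axis, level and height.

**Proof.** Take orthonormal coordinates with the first two axes parallel to $\Pi$ and the fourth along $e$. Write $p=(y,p_3,g)$, where $y(\theta)\in\mathbb R^2$ and $p_3$ is constant. Put $v=\zeta_3$. Then

$$Jy'=-aS_\Pi p,\qquad v'=-a(Sp)_3 .$$

By (c), $v$ is a function on $\Gamma$. By (d), it is not the restriction of an affine function of $y$. We write $\Delta$ for the difference of values at $\theta$ and $\varphi$.

*Step 1. An expansive motion.* We construct a smooth $w:\Gamma\to\mathbb R^2$ with

$$\langle y',w'\rangle=(v')^2,\qquad\langle\Delta y,\Delta w\rangle-(\Delta v)^2\ge c\,\delta^4 . \tag{11}$$

Identify $\mathbb R^2$ with $\mathbb C$ and extend $v$ harmonically into the convex domain bounded by $\Gamma$. The extension is smooth up to the boundary [17, Ch. 6]. The holomorphic function $\phi=\partial_1v-i\partial_2v$ is not constant, so $\frac12|\phi|^2$ is subharmonic and not harmonic.

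Define $\rho$ by requiring that $\rho+\frac12|\phi|^2$ be harmonic and that $\rho=0$ on $\Gamma$. The strong maximum principle and Hopf's lemma [17, Ch. 3] give $\rho\ge c\,dist(\cdot,\Gamma)$.

Take holomorphic functions $F,H$ with $\mathrm{Re}\,F'=\rho+\frac12|\phi|^2$ and $H'=\frac12\phi^2$. Put $w=F+\overline H$. For every $\eta\in\mathbb C$,

$$\langle\eta,Dw\,\eta\rangle=\big(\rho+\tfrac12|\phi|^2\big)|\eta|^2+\tfrac12\mathrm{Re}(\phi^2\eta^2)=\rho|\eta|^2+(Dv\,\eta)^2 .$$

On $\Gamma$ this gives the equality in (11). Integration along a chord and the Cauchy–Schwarz inequality give

$$\langle\Delta y,\Delta w\rangle-(\Delta v)^2\ge|\Delta y|^2\int_0^1\rho(y(\varphi)+\tau\Delta y)\,d\tau .$$

By strong convexity, the middle half of the chord lies at distance at least $c|\Delta y|^2$ from $\Gamma$. Since $|\Delta y|\ge c\delta$, (11) follows.

*Step 2. Variation of the loop.* Let $u$ and $w$ be any smooth periodic functions, with values in $\mathbb R$ and $\mathbb R^2$, such that

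$$\langle y',w'\rangle+u'v'=0 . \tag{12}$$

The implicit function theorem gives curves $p_\gamma=(y_\gamma,p_3+\gamma u,g)$ of level $q$, with $y_\gamma-y$ parallel to $S_\Pi p$. Differentiating $\langle p_\gamma',Sp_\gamma\rangle=0$ in $\gamma$, we find

$$a\langle p',DS(p)\dot p\rangle=\langle\dot p',\zeta'\rangle=\langle\dot y',Jy'\rangle+u'v' .$$

By this identity and (12), the vector $w'+J\dot y'+a(DS(p)\dot p)_\Pi$ is orthogonal to $y'$. It therefore equals $-a_1S_\Pi p$ for a smooth periodic function $a_1$. For the pairs $(p_\gamma,a+\gamma a_1)$ this says that $\dot\zeta_\Pi'=w'+J\dot y'$. Hence $\dot\zeta_\Pi(2\pi)=0$ and, since $J$ is skew-symmetric,

$$\dot M=\Delta u\,\Delta v+\langle\Delta y,\Delta w\rangle . \tag{13}$$

The number $\ell(u,w)=\dot\zeta_3(2\pi)$ depends linearly on $(u,w)$.

*Step 3. Closing the loop.* We show that $\ell(1,0)\ne0$. Let $K_\gamma\subset\mathbb R^2$ be the section of $\{Q\le q\}$ by the plane $\Pi$ shifted by $\gamma$ along the third axis. Let $A(\gamma)$ be its area. For $(u,w)=(1,0)$ the curve $p_\gamma$ bounds this section, and $a+\gamma a_1$ agrees to first order with $|p_\gamma'|/|S_\Pi p_\gamma|$. Also

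$$A'(\gamma)=-\int_0^{2\pi}\frac{(Sp_\gamma)_3}{|S_\Pi p_\gamma|}\,|p_\gamma'|\,d\theta .$$

Thus $A'(0)=0$ by (c), and $\ell(1,0)=A''(0)$.

By strong convexity, $K_0$ contains the $c\gamma^2$-neighbourhood of $\frac12(K_\gamma+K_{-\gamma})$. The Brunn–Minkowski inequality gives

$$\sqrt{A(0)}\ge\tfrac12\big(\sqrt{A(\gamma)}+\sqrt{A(-\gamma)}\big)+c\gamma^2 .$$

Therefore $A''(0)<0$.

Now take $w$ from Step 1 and $u=-v+const$. Then (12) holds, and the constant can be chosen so that $\ell(u,w)=0$. The component of $\zeta_\gamma(2\pi)$ in $e^\perp$ is then $O(\gamma^2)$. By Lemma 2, a change of order $\gamma^2$ in the weight turns our pairs into loops. By Lemma 1, (11) and (13), these loops satisfy $M_\gamma\ge(c\gamma-C\gamma^2)\delta^4$. They are expansive for small $\gamma>0$. ∎

The two theorems give a test involving a single point.

**Theorem 3.** Let (a), (b) hold. Let the restriction of $Q$ to a four-dimensional subspace $V$ be smooth near a point $\bar\lambda\ne0$, with positive definite Hessian at $\bar\lambda$. Suppose that some $e_1,e_2,e_3\in V$ satisfy at $\bar\lambda$

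$$DQ(e_i)=0,\qquad D^2Q(e_i,e_j)=0\quad(i\ne j),\qquad D^3Q(e_1,e_2,e_3)\ne0 .$$

Then process (4) fails on some monotone 1-Lipschitz mapping $T:E\to E$ with $0\notin cl\,W$.

**Proof.** Normalize so that $D^2Q(e_i,e_i)=1$. Take $\Pi=\bar\lambda+span(e_1,e_2)$ and $q=Q(\bar\lambda)+\varepsilon^2/2$. Then $\Gamma$ has a parameterization

$$p=\bar\lambda+\varepsilon\omega+O(\varepsilon^2),\qquad\omega=e_1\cos\theta+e_2\sin\theta .$$

As $\varepsilon\to0$, the four functions

$$\langle Sp,\bar\lambda\rangle,\qquad\varepsilon^{-1}\langle Sp,e_1\rangle,\qquad\varepsilon^{-1}\langle Sp,e_2\rangle,\qquad\varepsilon^{-2}\langle Sp,e_3\rangle$$

converge uniformly to $\langle S\bar\lambda,\bar\lambda\rangle>0$, $\cos\theta$, $\sin\theta$ and $\frac12D^3Q(\omega,\omega,e_3)$. The last limit contains $\sin2\theta$ with a non-zero coefficient, so the limits are linearly independent. Hence the vectors $Sp(\theta)$ span $V$ for small $\varepsilon$.

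Moreover $\langle\zeta(2\pi),\bar\lambda\rangle<0$. With $e=\zeta(2\pi)/|\zeta(2\pi)|$ we therefore have a plane loop of positive drift and negative height. Theorems 2 and 1 complete the proof. ∎

The restriction $\kappa<1$ in (b) cannot be dropped.

**Theorem 4.** Let (a) hold and $h_k\ge c(h_1+\dots+h_{k-1})$. Then in process (4), $\lambda_k\to\lambda_*$ for every maximal monotone $T$.

**Proof.** Monotonicity gives $\langle S\lambda_k,\lambda_{k-1}-\lambda_k\rangle\ge0$ for $k\ge2$. Hence

$$Q(\lambda_{k-1})-Q(\lambda_k)\ge Q(\lambda_{k-1})-Q(\lambda_k)-\langle S\lambda_k,\lambda_{k-1}-\lambda_k\rangle\ge0 .$$

So $\{\lambda_k\}$ is bounded and the middle expression tends to zero. Strict convexity gives $\lambda_k-\lambda_{k-1}\to0$.

For $t_k=h_1+\dots+h_k$ we have $t_{k-j}/t_k\le(1+c)^{-j}$. Therefore $z_k/t_k+S\lambda_k\to0$. Let $\mu\in T\bar z$, and divide $\langle\lambda_k-\mu,z_k-\bar z\rangle\ge0$ by $t_k$. Every cluster point $\lambda$ of $\{\lambda_k\}$ then satisfies $\langle S\lambda,\lambda-\mu\rangle\le0$ for all $\mu\in W$. Thus $\lambda=\lambda_*$. ∎

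We turn to process (5), for which (a) is not needed.

**Theorem 5.** Let $T$ be maximal monotone, $Q$ any criterion and $h>0$. For each $\mu\in W$ there is a constant $C_\mu$ such that in process (5)

$$Q(\lambda_k)\le Q(\mu)+C_\mu/(k+1).$$

Consequently $\{\lambda_k\}$ is bounded, and all its cluster points are optimal corrections.

**Proof.** Let $\mu\in T\bar z$. Put $A_k=k(k+1)$ and $P_k=A_k\langle\lambda_k-\mu,z_k\rangle$. Terms with the factor $A_0=0$ are taken to be zero. Since $A_kz_k=A_{k-1}z_{k-1}-hA_ks_k$,

$$P_k-P_{k-1}=A_{k-1}\langle\lambda_k-\lambda_{k-1},z_{k-1}\rangle-hA_k\langle s_k,\lambda_k-\mu\rangle .$$

Also $z_{k-1}-z_k=\frac2{k+1}z_{k-1}+hs_k$. For $k\ge2$, monotonicity therefore gives

$$\langle\lambda_k-\lambda_{k-1},z_{k-1}\rangle\le-\tfrac h2(k+1)\langle s_k,\lambda_k-\lambda_{k-1}\rangle .$$

It also gives $P_k\ge A_k\langle\lambda_k-\mu,\bar z\rangle$. Summing, we obtain

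$$\frac h2\sum_{i=1}^k(i+1)B_i\le A_k\langle\mu-\lambda_k,\bar z\rangle, \tag{14}$$

where $B_i=A_{i-1}\langle s_i,\lambda_i-\lambda_{i-1}\rangle+2i\langle s_i,\lambda_i-\mu\rangle$.

Next, let $G_0=0$, $G_i\le\chi i$ for $i<k$, and $G_k=\chi k$ with $\chi>0$. Any such numbers satisfy

$$\sum_{i=1}^k(i+1)(G_i-G_{i-1})=(k+1)G_k-\sum_{i<k}G_i\ge\tfrac12\chi A_k . \tag{15}$$

Take $G_i=A_i(Q(\lambda_i)-Q(\mu))$. By convexity, $B_i\ge G_i-G_{i-1}$. Consider any $k$ for which $\chi=G_k/k$ is positive and not less than all earlier ratios. Then (14) and (15) give

$$\tfrac h2\big(Q(\lambda_k)-Q(\mu)\big)\le\tfrac h4\chi\le\langle\mu-\lambda_k,\bar z\rangle .$$

By the growth of $Q$, all such $\lambda_k$ lie in one bounded set. Hence the corresponding values of $\chi$ are bounded. So all ratios $G_k/k=(k+1)(Q(\lambda_k)-Q(\mu))$ are bounded above. The last assertion follows because $\mu\in W$ is arbitrary. ∎

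## 3. THE CASE OF A NORM

Let $Q=\frac12\|\cdot\|^2$, and let $\|\cdot\|_*$ be the dual norm. We use the Blaschke–Kakutani theorem [18]: *if every two-dimensional subspace of a real normed space of dimension at least three is the range of a linear projection of norm one, then the norm comes from a scalar product.*

**Theorem 6.** Let $n\ge4$, and let $Q=\frac12\|\cdot\|^2$ be smooth with positive definite Hessian outside the origin. For process (4) with a constant step the following statements are equivalent, where $T$ ranges over maximal monotone mappings and $z_0$ is arbitrary.

1) The norm comes from a scalar product.

2) $\lambda_k\to\lambda_*$ whenever (1) is unsolvable.

3) $\lambda_k\to0$ whenever (1) is solvable.

4) $\{z_k\}$ has a cluster point whenever (1) is solvable.

Moreover, if 1) is false, then for any steps satisfying (b) the process fails on two monotone 1-Lipschitz mappings $E\to E$. For the first, $0\notin cl\,W$. The second is the identity near the origin, its only root.

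**Proof.** Under 1), $S$ is a positive definite linear map. Then (4) is the proximal point method for $ST$, which is maximal monotone in the scalar product $\langle\cdot,S^{-1}\cdot\rangle$. So 2)–4) follow from the results of [4–6] quoted in the introduction.

Let 1) be false. By Theorem 1 it suffices to find expansive loops of positive drift with heights of both signs.

*Step 1. A plane loop.* Choose $V$ containing two vectors that violate the parallelogram law, and work in $V$. Suppose that for a two-dimensional subspace $\Pi$ the space $L=span\,S(\Pi)$ is two-dimensional. Then $\Pi\cap L^\perp=\{0\}$, since $\langle\lambda,S\lambda\rangle>0$ for $\lambda\ne0$. Also $Q(\lambda+m)\ge Q(\lambda)$ for $\lambda\in\Pi$ and $m\in L^\perp$. Thus the projection onto $\Pi$ along $L^\perp$ has norm one. By the Blaschke–Kakutani theorem we can therefore fix $\Pi$ with $\dim L\ge3$.

The function $Q$ is strongly convex, because its Hessian is homogeneous of degree zero. Let $\Gamma$ be the unit circle of the norm in $\Pi$, and let $(p_0,a_0)$ be the pair described before Theorem 2. Since $S$ is odd, $\zeta(2\pi)=0$. So (c) holds with zero height for every unit vector $e\perp\Pi$.

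Condition (d) means here that $L+\mathbb Re=V$. The space $L$ projects onto $\Pi$ and has dimension at least three. Hence this excludes at most two unit vectors $e\perp\Pi$. For each of the others we have a plane loop.

*Step 2. Non-zero drift.* Fix such an $e$, and suppose that all expansive loops with axis $e$ and zero height have zero drift. Let $(p,a)$ be one of them.

The vectors $Sp(\theta)$ cannot span $V$. Otherwise $\int_0^{2\pi}a_1Sp=e$ for some smooth periodic $a_1$. For small $\gamma\ne0$, the pair $(p,a+\gamma a_1)$ would then be an expansive loop with non-zero drift. By (d), these vectors span a hyperplane. Let $m$ be its unit normal.

Take $\eta\in e^\perp$ with $\eta\perp Sp(0)$. Let $\chi$ be a smooth periodic function, supported near $2\pi\mathbb Z$, with $\chi(0)=1$. Choose the support so small that the values of $Sp$ outside it still span $m^\perp$. Apply Lemma 2 to the curves $p+\gamma\chi\eta$, keeping the level fixed. We obtain expansive loops $p_\gamma$ of zero height that coincide with $p$ outside the support, and

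$$p_\gamma(0)=p(0)+\gamma\eta+O(\gamma^2).$$

For each of them the vectors $Sp_\gamma(\theta)$ span a hyperplane, which must again be $m^\perp$. Differentiation gives

$$\langle m,DS(p(0))\eta\rangle=0 .$$

This also holds for $\eta=p(0)$, since $DS(p)p=Sp$. Hence it holds for all $\eta\in e^\perp$. As $DS$ is symmetric, $DS(p(0))m\in\mathbb Re$.

By Theorem 2 we may let $p\to p_0$. Passing to a subsequence, we find a unit vector $m$ with

$$m\perp L,\qquad0\ne DS(p_0(0))m\in\mathbb Re .$$

If $\dim L=4$, this is impossible. If $\dim L=3$, it determines $m$, and then $e$, up to sign. But infinitely many axes $e$ are available. So for some $e$ there is an expansive loop $(p,a)$ with zero height and non-zero drift.

*Step 3. Changing the height.* Replacing $e$ by $-e$ if necessary, we make the drift positive. Lemmas 1 and 2, applied to $p+\gamma e$, give expansive loops of positive drift and of any sufficiently small height $\gamma$. ∎

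For process (5) the geometry of the norm plays no role.

**Theorem 7.** Let $T$ be maximal monotone, $h>0$, and $Q=\frac12\|\cdot\|^2$ for an arbitrary norm. Then in process (5), for every pair $\mu\in T\bar z$ and every $k\ge1$,

$$\|\lambda_k\|\le\|\mu\|+\frac{8\|\bar z\|_*}{h(k+1)} . \tag{16}$$

If $\bar z$ is a root of (1), then $\|z_k\|_*\le4\|\bar z\|_*$ for $k\ge1$, and all cluster points of $\{z_k\}$ are roots.

**Proof.** Put $m=\|\mu\|$, $R=\|\bar z\|_*$ and $G_i=A_i(\|\lambda_i\|-m)$, with $G_0=0$. The inclusion $s_i\in S\lambda_i$ means that $\langle s_i,\lambda_i\rangle=\|\lambda_i\|^2$ and $\|s_i\|_*=\|\lambda_i\|$. Therefore $B_i\ge\|\lambda_i\|(G_i-G_{i-1})$. Since $(i+1)\|\lambda_i\|=(i+1)m+G_i/i$, inequality (14) gives

$$\frac h2\sum_{i=1}^k\Big((i+1)m+\frac{G_i}i\Big)(G_i-G_{i-1})\le R(2mA_k+G_k).$$

Suppose $k$ is the first index with $\chi=G_k/k>8R/h$. Then (15) applies. In addition,

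$$\sum_{i=1}^k\frac{G_i(G_i-G_{i-1})}i\ge\sum_{i=1}^k\frac{G_i^2-G_{i-1}^2}{2i}\ge\frac{G_k^2}{2k}=\tfrac12\chi G_k .$$

It follows that $\frac h4\chi(mA_k+G_k)\le2R(mA_k+G_k)$. As $G_k>0$, this contradicts the choice of $k$ and proves (16).

If $\mu=0$, then $\lambda_k\to0$ and

$$A_k\|z_k\|_*\le h\sum_{i=1}^kA_i\|\lambda_i\|\le8R\sum_{i=1}^ki=4RA_k .$$

The graph of $T$ is closed, so the cluster points are roots. ∎

## 4. EXAMPLES

Let $n\ge4$, and let the separable criterion $Q(\lambda)=\sum_i\psi(\lambda^{(i)})$ satisfy (a). Suppose $\psi$ is smooth near some $\tau\ne0$, with $\psi''(\tau)>0$ and $\psi'''(\tau)\ne0$. In the space $V$ of the first four coordinates take

$$\bar\lambda=(\tau,\tau,\tau,\tau),\quad e_1=(1,1,-1,-1),\quad e_2=(1,-1,1,-1),\quad e_3=(1,-1,-1,1).$$

Then $D^3Q(e_1,e_2,e_3)=4\psi'''(\tau)$, and all assumptions of Theorem 3 on $Q$ hold. This covers $\psi(t)=\cosh t$, and also $\psi(t)=|t|^p$ for $1<p<\infty$, $p\ne2$.

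The three displayed conditions of Theorem 3 are unchanged when $Q$ is composed with a smooth function having a positive derivative. The Hessian of $\frac12\|\cdot\|_p^2$ on $V$ is positive definite at $\bar\lambda$. We obtain the following.

**Corollary 1.** Let $n\ge4$, $1<p<\infty$, $p\ne2$, and let (b) hold. For each of the criteria $\frac12\|\lambda\|_p^2$ and $\|\lambda\|_p^p$, process (4) fails on some monotone 1-Lipschitz mapping with $0\notin cl\,W$.

Finally, let $T$ be the saddle mapping of a finite convex-concave function $\mathcal L(x,y)$ restricted to non-empty closed convex sets $X$ and $Y$. An example is the Lagrangian of an improper linear or convex program. Measure a correction $\lambda=(u,v)$ by

$$\|\lambda\|^2=d_1(u)^2+d_2(v)^2,$$

where $d_1,d_2$ are arbitrary norms with duals $d_1^*,d_2^*$. Step $k$ of (5) consists in finding a saddle point on $X\times Y$ of

$$\mathcal L(x,y)+\frac1{2h}\,d_1^*\Big(x-\frac{k-1}{k+1}x_{k-1}\Big)^2-\frac1{2h}\,d_2^*\Big(y-\frac{k-1}{k+1}y_{k-1}\Big)^2 .$$

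For a convex program, Euclidean norms and $k=1$, this is the regularized problem of [2, Section 4], where the optimal correction is reached as $h\to\infty$. By Theorem 7, the iteration with any fixed $h$ gives a minimizing sequence of corrections for all norms $d_1,d_2$, including $\ell_1$ and $\ell_\infty$.
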